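\documentclass[conference,letterpaper,final,twocolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{A short proof of \c Sa\c so\u glu's entropy inequality
for prime alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\cX{\mathcal{X}}
\def\E{\mathbb{E}}
\begin{document}
\maketitle
\begin{abstract}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent pairs, where $X_1$ and
$X_2$ are integers modulo a prime $q$. \c Sa\c so\u glu showed that if
both base-$q$ entropies $H(X_i\mid Y_i)$ lie in $(\delta,1-\delta)$,
$\delta>0$, then $H(X_1+X_2\mid Y_1,Y_2)$ exceeds the larger of them by
at least a positive amount that depends only on $\delta$ and $q$. A
short proof is given, with the explicit amount $\delta^3/(q^22^q)$. It
rests on two facts: the entropy gained by adding independent noise is
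subadditive, and $q-1$ coin tosses can produce every residue modulo $q$.
\end{abstract}

\section{Introduction and Main Result}
Polar codes were introduced by Ar\i kan \cite{Arikan} for binary-input
channels, and were extended to larger alphabets in \cite{STA}. They are
built by repeating one step, which turns two copies of a channel into a
worse channel and a better one.

To describe this step, fix a prime $q$ and let $\cX=\{0,\dotsc,q-1\}$,
with addition modulo $q$. Entropies and mutual informations are taken to
the base $q$. Let $W$ be a memoryless channel with input alphabet $\cX$
and any output alphabet. Send independent, uniform inputs $X_1,X_2$
through two copies of $W$, and call the outputs $Y_1,Y_2$. The
\emph{symmetric capacity} of $W$ is $I(W)=1-H(X_1\mid Y_1)$. With
$U_1=X_1+X_2$ and $U_2=X_2$, the two new channels are
\begin{align*}
W^-&\colon U_1\to (Y_1,Y_2),\\
W^+&\colon U_2\to (Y_1,Y_2,U_1),
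\end{align*}
and the chain rule gives
\begin{align}
\label{eqn:conservation}
I(W^-)+I(W^+)=2I(W).
\end{align}
After $n$ rounds there is one channel $W^{\mathbf s}$ for each
$\mathbf s\in\{-,+\}^n$. For large $n$, most of these are nearly perfect
or nearly useless:

\begin{theorem}[\cite{Arikan,STA}]
\label{thm:polarization}
Let $q$ be prime and $0<\delta<1$. As $n\to\infty$, the fraction of
$\mathbf s\in\{-,+\}^n$ with $I(W^{\mathbf s})>1-\delta$ tends to $I(W)$,
and the fraction with $I(W^{\mathbf s})<\delta$ tends to $1-I(W)$.
\end{theorem}

The first proofs went through Bhattacharyya parameters.
\c Sa\c so\u glu \cite{Sasoglu} removed this detour by showing that each
step changes a moderate capacity by an amount that is bounded below
uniformly over all channels. With an explicit constant, his theorem reads
as follows.

\begin{theorem}
\label{thm:main}
For prime $q$, every $q$-ary input channel $W$ satisfies
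$$
I(W^+)-I(W)=I(W)-I(W^-)\ge\frac{I(W)[1-I(W)]^2}{q^22^q}.
$$
In particular, if $I(W)\in(\delta,1-\delta)$ with $\delta>0$, both
differences are at least $\epsilon(\delta):=\delta^3/(q^22^q)$.
\end{theorem}

The main result of \cite{Sasoglu} is a more general entropy inequality,
in which the two summands need be neither uniform nor identically
distributed. It is the second assertion of the next lemma.

\begin{lemma}
\label{lem:entropy}
Let $q$ be prime, and let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent
pairs with $X_1,X_2\in\cX$ and $Y_1,Y_2$ arbitrary. Write
$h_i=H(X_i\mid Y_i)$. Then
\begin{align}
\label{eqn:main}
H(X_1+X_2\mid Y_1,Y_2)-h_1\ge\frac{(1-h_1)\,h_2^2}{q^22^q}.
\end{align}
In particular, if $h_1,h_2\in(\delta,1-\delta)$ with $\delta>0$, then
$$
H(X_1+X_2\mid Y_1,Y_2)-\max\{h_1,h_2\}\ge\epsilon(\delta).
$$
\end{lemma}

The proof in \cite{Sasoglu} has four stages. It converts entropy into
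$\mathcal L_1$ distance, separates the cyclic shifts of a distribution,
applies a uniform version of strict concavity, and finds an event on
which both posteriors are well behaved. Guruswami and Velingker
\cite{GV} refine these estimates by a long case analysis, and obtain a
gain of order $h_1(1-h_1)$ for identically distributed pairs. Nasser
\cite{Nasser} treats two copies of a channel over any finite abelian
group. He combines the equality case of concavity with weak-$*$
compactness of the space of Blackwell measures and continuity of the
polar transforms. For prime $q$ this yields the uniform gap in
Theorem~\ref{thm:main}, without a value for it. For sums without side
information, Gavalakis et al.\ \cite{GKSW} bound the gain over the
average of the two entropies by means of Kneser's theorem.

The proof in Section~\ref{sec:proof} uses no distance between
distributions, no strict concavity and no compactness, and it never
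estimates the posterior of $X_1$. The idea is to regard $X_2$ as noise
added to $X_1$. Uniform noise gains exactly $1-h_1$. The sum of $q-1$
fair coins has a uniform component, so it gains a fixed fraction of this.
Gains are subadditive, so a single coin also gains a fixed fraction.
Finally, every non-constant noise has a coin as a component.

These tools are known. Subadditivity is the inequality of Kaimanovich and
Vershik \cite{KV}; see also \cite{Madiman}. In the study of self-similar
measures, Hochman \cite{Hochman} used it to compare one convolution with
many, Varj\'u \cite{Varju} decomposed measures into two-point components,
and Rapaport and Ren \cite{RR} used such components together with their
repeated convolutions. The contribution of this note is to observe that
on a group of prime order this scheme proves Lemma~\ref{lem:entropy} in a
few lines, side information included. None of the results of these papers
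is assumed below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equality is \eqref{eqn:conservation}. For the inequality, apply
\eqref{eqn:main} to the inputs and outputs of the two copies of $W$. Here
$h_1=h_2=1-I(W)$ and $H(X_1+X_2\mid Y_1,Y_2)=1-I(W^-)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:polarization}}
We recall the martingale argument of \cite{Arikan,Sasoglu}. Choose signs
$B_1,B_2,\dotsc$ independently and uniformly, and put
$I_n=I(W^{B_1\dots B_n})$. By \eqref{eqn:conservation} this is a
martingale in $[0,1]$, so it has an almost sure limit $I_\infty$ with
mean $I(W)$. Theorem~\ref{thm:main} gives
$$
I_n(1-I_n)^2\le q^22^q\,|I_{n+1}-I_n|\to0
$$
almost surely. Hence $I_\infty\in\{0,1\}$ almost surely, and
$\Pr[I_\infty=1]=I(W)$. The two fractions in the theorem are
$\Pr[I_n>1-\delta]$ and $\Pr[I_n<\delta]$, which therefore tend to $I(W)$
and $1-I(W)$.

\section{Proof of Lemma~\ref{lem:entropy}}
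\label{sec:proof}
Write $u$ for the uniform distribution on $\cX$, $r*s$ for the cyclic
convolution of two distributions, and $r^{*n}$ for the $n$-fold
convolution of $r$. Inequalities between distributions are pointwise.

Keep the pair $(X_1,Y_1)$ fixed. Given a distribution $r$ on $\cX$, let
$V\sim r$ be independent of this pair, and define the \emph{gain}
\begin{align*}
g(r)&=H(X_1+V\mid Y_1)-H(X_1\mid Y_1)\\
&=I(V;X_1+V\mid Y_1).
\end{align*}
Note that $g\ge0$ and $g(u)=1-h_1$.

\begin{lemma}
\label{lem:gain}
For all distributions $r,s$ on $\cX$ and all $\lambda\in[0,1]$,
\begin{enumerate}
\item[(i)] $r\ge\lambda s$ implies $g(r)\ge\lambda g(s)$;
\item[(ii)] $g(r*s)\le g(r)+g(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $r=\lambda s+(1-\lambda)t$, where $t$ is a distribution. The
function $g$ is concave because entropy is, and $g(t)\ge0$.

(ii) Let $V\sim r$, $V'\sim s$ and $(X_1,Y_1)$ be independent. By data
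processing,
\begin{align*}
g(r*s)-g(s)&=I(V;X_1+V+V'\mid Y_1)\\
&\le I(V;X_1+V\mid Y_1)=g(r).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Given $r$, let $a\ne b$ be its two most likely symbols, with ties broken
arbitrarily and $r(a)\ge r(b)=:\beta$. Let $c$ be uniform on $\{a,b\}$,
so that $r\ge2\beta c$.

A sum of $q-1$ independent samples from $c$ equals $(q-1)a+K(b-a)$, where
$K$ counts the samples equal to $b$. This count takes each of the values
$0,\dotsc,q-1$ with probability at least $2^{1-q}$. Since $q$ is prime,
so does the sum. That is, $c^{*(q-1)}\ge q2^{1-q}u$. Applying (i), (ii)
and (i) in turn,
\begin{align}
\label{eqn:chain}
g(r)\ge2\beta g(c)\ge\frac{2\beta}{q-1}\,g\big(c^{*(q-1)}\big)
\ge\frac{4\beta}{2^q}\,g(u).
\end{align}

To pass from $\beta$ to $H(r)$, use $\ln t\le2(\sqrt t-1)$ at $t=1/r(x)$:
\begin{align}
\label{eqn:root}
H(r)\ln q\le2\Big(\sum_x\sqrt{r(x)}-1\Big)\le2(q-1)\sqrt\beta.
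\end{align}
As $q-1\le q\ln q$, this gives $H(r)^2\le4q^2\beta$, and
\eqref{eqn:chain} becomes
$$
g(r)\ge\frac{(1-h_1)\,H(r)^2}{q^22^q}.
$$

Now take for $r$ the posterior $P=P_{X_2\mid Y_2}(\cdot\mid Y_2)$, and
average over $Y_2$. Since the two pairs are independent, $\E[g(P)]$ is
the left side of \eqref{eqn:main}. Also
$\E[H(P)^2]\ge(\E[H(P)])^2=h_2^2$. This proves \eqref{eqn:main}. For the
second assertion, number the pairs so that $h_1\ge h_2$.
\end{proof}

\begin{remark}
Primality was used only to ensure that the multiples of $b-a$ cover
$\cX$. It cannot be dropped: two independent variables that are uniform
on the same nontrivial proper subgroup gain no entropy when added.
\end{remark}

\section{Discussion}
The results stated in the introduction are now proved. Their constant was
chosen for brevity, and we close by showing that the method is not
limited to it. Keep the assumptions of Lemma~\ref{lem:entropy}. Let
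$\Delta$ be the left side of \eqref{eqn:main}, and let
$P_e=\E[1-\max_xP(x)]$ be the least probability of error in guessing
$X_2$ from $Y_2$.

The factor $2^q$ disappears if we toss $q^2$ coins instead of $q-1$. Let
$c_{ab}$ be uniform on $\{a,b\}$. For $a\ne b$, Fourier inversion and the
bound $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ give the standard estimate
for a random walk on a cycle,
$$
\big|q\,c_{ab}^{*q^2}(x)-1\big|
\le\sum_{k=1}^{q-1}\Big|\cos\frac{\pi k}q\Big|^{q^2}
\le2\sum_{k\ge1}e^{-\pi^2k^2/2}<\frac12.
$$
Thus $c_{ab}^{*q^2}\ge u/2$, and Lemma~\ref{lem:gain} gives
$g(c_{ab})\ge g(u)/(2q^2)$. In the decomposition
$r=\sum_{a,b}r(a)r(b)c_{ab}$, the terms with $a\ne b$ have total weight
at least $1-\max_xr(x)$. By concavity of $g$ and averaging over $Y_2$,
\begin{align}
\label{eqn:error}
\Delta\ge\frac{(1-h_1)P_e}{2q^2}.
\end{align}

When the two pairs are identically distributed, with $h_1=h_2=h$, this
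bound also leads quickly to the inequality of Guruswami and Velingker
\cite[Theorem~1]{GV}, in the form
\begin{align}
\label{eqn:GV}
\Delta\ge\frac{h(1-h)}{8q^3+1}.
\end{align}
Indeed, the chain rule gives $h=\Delta+h^+$, where
$h^+=H(X_2\mid X_1+X_2,Y_1,Y_2)$. We bound $h^+$ with the Bhattacharyya
coefficients $Z_d(r)=\sum_x\sqrt{r(x)r(x+d)}$ and their product rule, as
in \cite{Arikan,STA}. The first inequality in \eqref{eqn:root} and
$2(t-1)\le t^2-1$ give $H(r)\ln q\le\sum_{d\ne0}Z_d(r)$. If two
independent variables have distributions $p$ and $r$, then the posterior
of the second given their sum has average coefficient
$$
\sum_{z,x}\sqrt{p(z-x)p(z-x-d)\,r(x)r(x+d)}=Z_d(p)Z_d(r).
$$
Moreover, $Z_d(r)\le2\sqrt{1-r(a)}$ for $d\ne0$ and a most likely symbol
$a$. This is because the term $x=a$ is at most $\sqrt{1-r(a)}$, and by
Cauchy--Schwarz so is the sum of the other terms. Therefore
$$
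h^+\ln q\le\sum_{d\ne0}\big(\E[Z_d(P)]\big)^2\le4(q-1)P_e,
$$
so $h^+\le4qP_e$. Together with \eqref{eqn:error}, this yields
$$
h(1-h)\le\Delta+4q(1-h)P_e\le(1+8q^3)\Delta,
$$
which is \eqref{eqn:GV}. The best dependence on $q$ in \eqref{eqn:GV},
asked for in \cite{GV}, is not determined here.

\begin{thebibliography}{11}
\bibitem{Arikan}
E.~Ar\i kan, ``Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7,
pp.~3051--3073, 2009.

\bibitem{STA}
E.~\c Sa\c so\u glu, E.~Telatar, and E.~Ar\i kan, ``Polarization for
arbitrary discrete memoryless channels,'' in \emph{Proc. IEEE Inf. Theory
Workshop}, 2009, pp.~144--148.

\bibitem{Sasoglu}
E.~\c Sa\c so\u glu, ``An entropy inequality for $q$-ary random variables
and its application to channel polarization,'' arXiv:1006.2006, 2010.

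\bibitem{GV}
V.~Guruswami and A.~Velingker, ``An entropy sumset inequality and
polynomially fast convergence to Shannon capacity over all alphabets,''
in \emph{Proc. 30th Conf. Computational Complexity}, 2015, pp.~42--57;
arXiv:1411.6993.

\bibitem{Nasser}
R.~Nasser, ``On the convergence of the polarization process in the
noisiness/weak-$*$ topology,'' arXiv:1810.10821, 2018.

\bibitem{GKSW}
L.~Gavalakis, I.~Kontoyiannis, S.~M. Sriramu, and A.~Wagner, ``Entropy
power inequalities in compact groups,'' arXiv:2608.22534, 2026.

\bibitem{KV}
V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups:
Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3,
pp.~457--490, 1983.

\bibitem{Madiman}
M.~Madiman, ``On the entropy of sums,'' in \emph{Proc. IEEE Inf. Theory
Workshop}, 2008, pp.~303--307.

\bibitem{Hochman}
M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for
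entropy,'' \emph{Ann. of Math.}, vol.~180, no.~2, pp.~773--822, 2014.

\bibitem{Varju}
P.~P. Varj\'u, ``Absolute continuity of Bernoulli convolutions for
algebraic parameters,'' \emph{J. Amer. Math. Soc.}, vol.~32, no.~2,
pp.~351--397, 2019.

\bibitem{RR}
A.~Rapaport and H.~Ren, ``Dimension of Bernoulli convolutions in
$\mathbb R^d$,'' arXiv:2406.05495, 2024.
\end{thebibliography}

\end{document}
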